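\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Proj}{Proj}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Minimax Regret for Online Inventory Optimization\\ on Every Convex Set and Every Demand Distribution}
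\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online inventory optimization (OIO), a learner can raise its stock at will but must wait for demand to lower it. The best known regret bound on general convex capacity sets, due to Pineci and Xu, is $O(\sqrt{T\log T/\mu})$, where $\mu$ is the probability that all products receive demand in the same round. We determine the minimax regret for every compact convex set, every demand distribution and every horizon, up to a factor depending only on the set. It grows as $\sqrt{T/\mu_\star}$ for an explicit $\mu_\star\ge\mu$, and it is linear exactly when $\mu_\star=0$. For sets with nonempty interior, $\mu_\star$ is the smallest single-product demand probability. This can be exponentially larger than $\mu$, or positive when $\mu=0$. Under the hypothesis of Pineci and Xu, we remove the logarithm and the need to know the demand parameters, and obtain the optimal dependence on every parameter. For arbitrary demand sequences, one algorithm comes within a factor $O(\sqrt{\log T})$ of a sequence-specific lower bound, and this factor is unavoidable.

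The analysis replaces common demand by directional demand, which measures how far one round allows the stock to move in a given direction. To use it, we tether the implemented level to a guide point inside the capacity set. The length of the path from the level through the guide to the hidden target is then a scalar queue that directional demand serves.
\end{abstract}

\section{Introduction}

A firm that stocks several products under shared capacity chooses an order-up-to vector in every period. Unsold units stay on the shelf and restrict the next choice. \citet{hihat} formulated this problem as online convex optimization with carryover, allowing adversarial convex losses and any compact convex capacity set $\Y\subset\R_+^n$. Their algorithm MaxCOSD has regret $\widetilde O(\sqrt T/\mu)$ under \emph{uniformly probably positive demand} (UPPD): in each round, with conditional probability at least $\mu$, all $n$ products receive demand at least $\rho$.

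\citet{px} improved this by projecting a hidden gradient-descent target onto the levels that can currently be implemented. For diameter $D$ and gradient bound $G$, their Theorem~4.1 gives, with probability $1-\delta$,
\begin{equation}\label{eq:px}
R_T\le GD\Bigl(\frac D\rho+\frac{3\rho}{2D}\Bigr)\sqrt{T\bigl\lceil\mu^{-1}\log(T/\delta)\bigr\rceil},
\end{equation}
using a stepsize that depends on $\mu$, $\rho$, $\delta$ and $T$. They also construct an instance with regret $\Omega(\sqrt{T/\mu})$.

UPPD is a strong requirement. If products sell independently with probability $p$, then $\mu=p^n$ and \eqref{eq:px} is trivial until $T$ is exponential in $n$. If only one of several products sells in each period, then $\mu=0$. Pineci and Xu leave open both how to weaken UPPD and how to avoid knowing its parameters. They also show that the productwise analyses available for one linear constraint \citep{shi,ichikawa} break down on curved sets. This paper determines which demand a given convex set needs, and what regret that demand allows.

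\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
Reference & Capacity set & Demand & Static regret\\
\midrule
\citet{hihat} & any & UPPD & $\widetilde O(\sqrt T/\mu)$\\
\citet{ichikawa} & one linear constraint & sell-out period $L_{\max}$ & $\widetilde O(\sqrt{L_{\max}T})$\\
\citet{px} & any & UPPD & $O(\sqrt{T\log(T/\delta)/\mu})$\\
\midrule
Theorem~\ref{thm:main} & any & any distribution & $\Theta(Tm_T)$ for each set and law\\
Theorem~\ref{thm:rank}(a) & any & UPPD, $\mu,\rho$ unknown & $O(\sqrt{T/\mu}+\log(1/\delta)/\mu)$\\
Theorem~\ref{thm:rank}(a) & $k$ linear constraints & $(k+1)$-wise UPPD & the same\\
Theorem~\ref{thm:seq} & any & any sequence & $O(\Psi\sqrt{\log T})$ and $\Omega(\Psi)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for OIO, with $G$, $\rho$ and the set held fixed. The critical radius $m_T$ is defined in \eqref{eq:profile} and the sequence complexity $\Psi$ in \eqref{eq:psi}.}
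\end{table}

\subsection{Our contributions}

\begin{enumerate}
\item \emph{The minimax regret of every instance.} For each convex set and demand law, the minimax regret is of order $GTm_T$, where $m_T$ solves a one-dimensional equation (Theorem~\ref{thm:main}). The constants do not depend on the law or the horizon. This yields a necessary and sufficient condition for sublinear regret, and shows that no asymptotic rate strictly between $\sqrt T$ and $T$ occurs (Corollary~\ref{cor:dich}).
\item \emph{A sharp form of \eqref{eq:px}.} Under UPPD, an algorithm that knows none of $\mu,\rho,\delta,T$ has regret
\[
O\Bigl(GD\Bigl(\sqrt{T/\mu}+\frac{D}{\rho\mu}+\frac{\log(1/\delta)}\mu\Bigr)\Bigr)
\]
with a universal constant, and each term is necessary. If the products interact through $k$ linear aggregates, simultaneous demand for $k+1$ products suffices, while $k$ does not in general (Theorems~\ref{thm:rank} and~\ref{thm:sharp}).
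\item \emph{Arbitrary demand sequences.} One algorithm has regret $O(\Psi\sqrt{\log T})$ on every sequence. Every sequence forces regret $\Omega(\Psi)$, and the factor $\sqrt{\log T}$ cannot be reduced (Theorem~\ref{thm:seq}).
\end{enumerate}

The constants in the first and third results depend on the shape of the set. We prove that some such dependence is necessary, but do not determine it for each set. All results concern static regret in the Euclidean norm, and the lower bounds use adversarial linear losses.

\subsection{Relation to prior work}

\paragraph{Online convex optimization.}
The base learner is online gradient descent (OGD) \citep{zinkevich}. Running it on a shrunken copy of the domain is a device of \citet{fkm}. Setting the stepsize from the cost incurred so far follows \citet{auer} and \citet{derooij}. \citet{qiu} and \citet{jacobsen} adapt to time-varying movement costs. In that setting every move is available at a price, whereas here some moves are impossible.

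\paragraph{Inventory learning.}
Hidden targets and their queueing analysis go back to \citet{huh} and \citet{shi}. The closest work is \citet{px}. We use their regret decomposition and their idea of treating a geometric distance as a queue, and Proposition~\ref{prop:queue} extends their Euclidean recursion. Their obstruction to productwise analysis occurs at boundary points, which our guide avoids. The algorithm of Theorem~\ref{thm:seq} updates in cycles with adaptive stepsizes, as MaxCOSD does. \citet{hihat} showed that some condition on demand is needed for learning. Lower bounds built from blocks with little demand appear in \citet{ichikawa} and \citet{px}. Those constructions choose the set and the demand, while our main lower bounds take both as given.

\paragraph{Optimization and control.}
Sign-compatible decomposition into elementary vectors is due to \citet{rockafellar}. \citet{necoara} use it for coordinate descent on $k+1$ blocks under $k$ linear constraints, and parts (b) and (c) of Proposition~\ref{prop:rates} adapt that argument. The guide is similar in purpose to a reference governor in constrained control \citep{garone}. The queue is bounded by a drift argument in the tradition of \citet{hajek}.

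\subsection{Notation and organization}

We write $[T]=\{1,\dots,T\}$, $\norm\cdot$ for the Euclidean norm and $\succeq$ for the coordinatewise order. The set $\Y\subset\R^n_+$ is compact and convex with diameter $D>0$. Let $L$ be the linear span of $\Y-\Y$ and $\Sph$ its unit sphere. Fix a largest ball of the affine hull of $\Y$ that is contained in $\Y$. Call its center $c$ and its radius $r$, and put $\kappa=D/r\ge2$. From here on, constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

Section~\ref{sec:model} gives the model and the implementation rule, Section~\ref{sec:queue} analyzes the queue, and Section~\ref{sec:results} states the regret bounds. The appendices contain the omitted proofs.

\section{Model and tethered projection}\label{sec:model}

\subsection{The OIO model}

The initial stock is $x_1=0$. In round $t$ the learner chooses a level $y_t$ in $J_t=\{y\in\Y:y\succeq x_t\}$. The environment then chooses a demand $d_t\in\R^n_+$, a convex loss $\ell_t:\Y\to\R$ and a new stock $0\preceq x_{t+1}\preceq(y_t-d_t)^+$. The learner sees $x_{t+1}$ and a subgradient $g_t\in\partial\ell_t(y_t)$ with $\norm{g_t}\le G$. Regret is
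\[
R_T=\sup_{u\in\Y}\sum_{t=1}^T\bigl(\ell_t(y_t)-\ell_t(u)\bigr).
\]
The variables $x_t,y_t$ are $\F_{t-1}$-measurable and $d_t,\ell_t,g_t$ are $\F_t$-measurable for a filtration $(\F_t)$. Since $\Y\subset\R_+^n$,
\begin{equation}\label{eq:feas}
y\in\Y\ \text{ and }\ y\succeq y_t-d_t\quad\Longrightarrow\quad y\in J_{t+1}.
\end{equation}
Under \emph{lost sales}, meaning $x_{t+1}=(y_t-d_t)^+$, the converse also holds. Our upper bounds allow the general dynamics. Our lower bounds use lost sales and apply to randomized algorithms.

\subsection{Directional demand}

\begin{definition}
The \emph{directional demand} of $d\in\R_+^n$ along $e\in\Sph$ is the value of the linear program
\[
\xi_e(d)=\sup\{\ip ev:\ v\in L,\ v\succeq-d\}\in[0,\infty].
\]
For a random demand $d$ with law $\nu$, define the \emph{profile} $\phi$ and the \emph{critical radius} $m_T$ by
\begin{equation}\label{eq:profile}
\phi(m)=\inf_{e\in\Sph}\E\min\{m,\xi_e(d)\},\qquad
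m_T=\max\{m\in(0,r]:\ Tm\,\phi(m)\le r^2\}.
\end{equation}
Also put $\mu_\star=\inf_{e\in\Sph}\PP(\xi_e(d)>0)$.
\end{definition}

The profile is nondecreasing and $1$-Lipschitz with $\phi(m)\le m$. Hence $m_T$ exists and $m_T\ge r/\sqrt T$. Under lost sales, every algorithm obeys
\begin{equation}\label{eq:speed}
\ip e{y_{t+1}-y_t}\le\xi_e(d_t).
\end{equation}

\begin{example}\label{ex:dir}
The choice $v=(\min_id_i)e$ shows that $\xi_e(d)\ge\min_id_i$. So UPPD gives $\phi(m)\ge\mu\min\{m,\rho\}$ and $\mu_\star\ge\mu$.

Suppose $\Y$ has nonempty interior, so that $L=\R^n$. Then $\xi_e(d)=\infty$ if $e$ has a positive coordinate, and $\xi_e(d)=\sum_i|e_i|d_i$ otherwise. Since $\norm e_1\ge1$ and $\min\{m,\cdot\}$ is concave, the worst directions are the negative coordinate vectors:
\[
\phi(m)=\min_i\E\min\{m,d_i\},\qquad \mu_\star=\min_i\PP(d_i>0).
\]

For the segment $\{(s,s,1-s,1-s):s\in[0,1]\}$, the number $\mu_\star$ is the smaller of $\PP(d_1d_2>0)$ and $\PP(d_3d_4>0)$.
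\end{example}

\subsection{Tethered projection}

Directional demand depends only on $L$ and ignores the boundary of $\Y$. On the boundary, plain projection can get stuck even though every product sells regularly.

\begin{example}[A wedge]\label{ex:wedge}
For $K\ge1$ let $\mathcal W_K=\{y\in[0,1]^3:K|y_1-y_2|\le1-y_3\}$. In each round at most one product receives one unit of demand, each product with probability $\mu\le1/3$. Start at $(1,1,1)$ with loss $y_1+y_2$ and lost sales. The OGD targets stay on the edge $\{(s,s,1)\}$. The levels reachable from $(1,1,1)$ all have the form $(1,1,s')$, and the one nearest to the target is $(1,1,1)$. So hidden-target projection never moves, and its regret is $2T$ for all stepsizes.
\end{example}

We therefore keep some room around the level. Fix $\eps\in[0,1]$ and a tether length $m\in(0,D]$, and let $\Y_\eps=(1-\eps)\Y+\eps c$. By convexity,
\begin{equation}\label{eq:room}
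w\in\Y_\eps,\quad v\in L,\quad \norm v\le\eps r\quad\Longrightarrow\quad w+v\in\Y.
\end{equation}
Given an $\F_{t-1}$-measurable target $z_t\in\Y_\eps$, \emph{tethered projection} chooses the level $y_t$ and a \emph{guide} $w_t$ as the least-norm solution of the convex program
\begin{equation}\label{eq:tether}
Q_t=\min\bigl\{\norm{y-w}+\norm{w-z_t}:\ y\in J_t,\ w\in\Y_\eps,\ \norm{y-w}\le m\bigr\}.
\end{equation}
The pair $(z_1,z_1)$ is feasible in round $1$, and $(y_{t-1},w_{t-1})$ is feasible in round $t$. We have $\norm{y_t-z_t}\le Q_t\le2D$. When $\eps=0$, the level $y_t$ is the ordinary projection of $z_t$ onto $J_t$ and $Q_t=\norm{y_t-z_t}$, whatever the value of $m$.

\section{The tethered queue}\label{sec:queue}

The progress that a demand $d$ permits from $y\in\Y$ toward $w$ is
\[
\sigma(y,w;d)=\norm{w-y}-\min\{\norm{w-y'}:\ y'\in\Y,\ y'\succeq y-d\}\ \in\ [0,\norm{w-y}].
\]

\begin{proposition}[Queue recursion]\label{prop:queue}
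There is an $\F_{t-1}$-measurable point $\bar w_t\in\Y_\eps$ with $\norm{\bar w_t-y_t}=\min\{Q_t,m\}$ such that, on every path,
\[
Q_{t+1}\le Q_t-\sigma(y_t,\bar w_t;d_t)+\norm{z_{t+1}-z_t}.
\]
\end{proposition}

However distant the target is, the queue therefore needs only progress toward a nearby point of $\Y_\eps$.

\begin{definition}
A demand law has \emph{service rate} $\lambda\in(0,1]$ at $(\eps,m)$ if $\E\,\sigma(y,w;d)\ge\lambda\norm{w-y}$ for all $y\in\Y$ and $w\in\Y_\eps$ with $\norm{w-y}\le m$. A demand process has service rate $\lambda$ if, for every $t$, the conditional law of $d_t$ given $\F_{t-1}$ almost surely does.
\end{definition}

\begin{theorem}[Reduction to target movement]\label{thm:reduction}
Let the demand process have service rate $\lambda$ at $(\eps,m)$. Let $\tau\in[T+1]$ be random with $\{\tau\le t\}\in\F_{t-1}$ for all $t$, and suppose that $\norm{z_{t+1}-z_t}\le\lambda m/8$ for $\tau\le t\le T$. Then, with probability at least $1-\delta$,
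\[
\sum_{t=\tau}^TQ_t\le\frac1\lambda\Bigl(12\sum_{t=\tau}^T\norm{z_{t+1}-z_t}+\frac{32D^2}m+24D\log\frac1\delta\Bigr).
\]
\end{theorem}

The proof never waits for the queue to empty. This avoids the union bound over clearing windows that produces the logarithm in \eqref{eq:px}.

It remains to compute service rates. A move that attains $\xi_e(d)$ may be almost orthogonal to $e$, and then it does not shorten the distance to the guide. The next lemma gives moves at a controlled angle, uniformly over all demand vectors.

\begin{lemma}[Uniform angle]\label{lem:angle}
There are $\theta\in(0,1]$ and a finite set $\mathcal E\subset\Sph$, depending only on $L$, with the following property. For each $e\in\Sph$ there is $e'\in\mathcal E$ such that, for every $d\in\R_+^n$ and every real $s$ with $0\le s\le\xi_{e'}(d)/n$, some $v\in L$ satisfies
\[
v\succeq-d,\qquad\norm v\le s,\qquad\ip ev\ge\theta s.
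\]
\end{lemma}

Say that $\Y$ has \emph{coupling rank at most $k$} if $\Y=\{y\in\mathcal B:Ay\in\mathcal K\}$ for a product $\mathcal B$ of intervals, a matrix $A\in\R^{k\times n}$ and a convex set $\mathcal K\subseteq\R^k$. A box cut by $k$ linear constraints is an example, and every convex set has coupling rank at most $n$. Write
\[
\phi_j(m)=\min_{S\subseteq[n],\ 1\le|S|\le j}\ \E\min\Bigl\{m,\min_{i\in S}d_i\Bigr\}.
\]

\begin{proposition}[Service rates]\label{prop:rates}
Each of the following numbers, when positive, is a service rate at $(\eps,m)$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\theta^2\phi(m)/(2nm)$, if $m\le\eps r$;
\item $\phi_{k+1}(m)/(2m)$, if $m\le\eps r$ and $L$ has codimension $k$;
\item $\phi_{k+1}(m)/(2m)$, for any $\eps$ and $m$, if $\Y$ has coupling rank at most $k$.
\end{enumerate}
\end{proposition}

\section{Optimal and adaptive guarantees}\label{sec:results}

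\emph{Tethered OGD} starts from $z_1=c$. In round $t$ it solves \eqref{eq:tether}, implements $y_t$, and updates
\[
W_t=D\sqrt t+\sum_{s\le t}Q_s,\qquad \eta_t=\frac{D^2}{GW_t},\qquad z_{t+1}=\Proj_{\Y_\eps}(z_t-\eta_tg_t).
\]
A long queue slows the target down, so the stepsize needs no information about demand.

\begin{theorem}[Tethered OGD]\label{thm:ogd}
If the demand process has service rate $\lambda$ at $(\eps,m)$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R_T\le GD\Bigl(\eps T+12\sqrt{\frac T\lambda}+\frac{60D}{\lambda m}+\frac{36\log(1/\delta)}\lambda\Bigr).
\]
The same bound holds for $\E R_T$ with $\log(1/\delta)$ replaced by $1$.
\end{theorem}

\subsection{Every convex set and every demand distribution}

Let $\V_T(\Y,\nu)$ be the minimax expected regret under lost sales when demands are i.i.d.\ with a known law $\nu$ and a nonanticipating adversary chooses the losses. Put $\chi=2$ if $\Y$ has nonempty interior, and $\chi=2n/\theta^2$ otherwise.

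\begin{theorem}[Minimax regret]\label{thm:main}
For every $\Y$, every law $\nu$ on $\R_+^n$ and every $T\ge1$,
\[
10^{-6}\,GTm_T\ \le\ \V_T(\Y,\nu)\ \le\ 85\,\chi\kappa^2\,GTm_T .
\]
Tethered OGD with $m=m_T$ and $\eps=m_T/r$ attains the upper bound. It also attains it for every adaptive demand process whose conditional laws have profile at least that of $\nu$.
\end{theorem}

\textbf{Proof idea.} Keeping room $m$ costs order $mT$ and lets the level follow a target moving at speed $\phi(m)$. Learning at that speed costs order $1/\phi(m)$. The critical radius balances these two costs. For the lower bound, the adversary takes a direction with little demand and rewards it in bursts. A burst starts without warning and stops as soon as demand would let the learner react. A compensating charge between bursts makes it useless to take position in advance.

\begin{corollary}[Dichotomy]\label{cor:dich}
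If $\mu_\star=0$, then $\V_T(\Y,\nu)\ge10^{-6}GrT$ for every $T$. If $\mu_\star>0$, then $Tm_T\sim r\sqrt{T/\mu_\star}$ as $T\to\infty$, so $\V_T(\Y,\nu)$ has order $G\sqrt{T/\mu_\star}$ up to factors depending only on $\Y$.
\end{corollary}

For example, let $\Y$ have nonempty interior and let each product sell one unit independently with probability $p$. Then \eqref{eq:px} has order $\sqrt{T\log T/p^n}$, while the minimax regret has order $\sqrt{T/p}$.

\subsection{Dimension-free bounds under UPPD and weaker conditions}

Say that demand satisfies \emph{$j$-wise UPPD} with parameters $(\mu,\rho)$ if
\[
\PP\Bigl(\min_{i\in S}d_{t,i}\ge\rho\ \Big|\ \F_{t-1}\Bigr)\ge\mu
\]
almost surely, for every $t$ and every $S\subseteq[n]$ with $1\le|S|\le j$. For $j\ge n$ this is UPPD.

\begin{theorem}\label{thm:rank}
Assume $(k+1)$-wise UPPD. Each bound below holds with probability at least $1-\delta$.
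\begin{enumerate}[label=(\alph*)]
\item If $\Y$ has coupling rank at most $k$, then tethered OGD with $\eps=0$, which uses none of $k,\mu,\rho,\delta,T$, satisfies
\[
R_T\le GD\Bigl(17\sqrt{\frac T\mu}+\frac{120\max\{1,D/\rho\}}\mu+\frac{72\log(1/\delta)}\mu\Bigr).
\]
In particular, this holds on every convex set under UPPD.
\item If $L$ has codimension $k$ and $T\ge\kappa/\mu$, then tethered OGD with $\eps=\sqrt{\kappa/(\mu T)}$ and $m=\min\{\rho,\eps r\}$ satisfies
\[
R_T\le GD\Bigl(138\sqrt{\frac{\kappa T}\mu}+\frac{120D}{\rho\mu}+\frac{72\log(1/\delta)}\mu\Bigr).
\]
\end{enumerate}
\end{theorem}

Regret never exceeds $GDT$, and $\min\{T,x\}\le\sqrt{Tx}$. So the term $1/\mu$ in (a) can be absorbed into $\sqrt{T/\mu}$, and for $T\ge3$ the guarantee is never worse than \eqref{eq:px} by more than a universal factor. Its leading term contains neither $\log(T/\delta)$ nor $D/\rho$.

\begin{theorem}[Sharpness]\label{thm:sharp}\leavevmode
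\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For all $D,\rho,\mu,T$ there is a UPPD instance on which every algorithm has
\[
\E R_T=\Omega\bigl(GD\min\{T,\sqrt{T/\mu}+D/(\rho\mu)\}\bigr).
\]
For $\mu\le1/2$ and $\delta<1/4$, there is one on which $R_T=\Omega(GD\min\{T,\log(1/\delta)/\mu\})$ with probability greater than $\delta$.
\item For each $k\ge1$ there are a set of codimension $k$ and coupling rank at most $k$, and a law satisfying $k$-wise UPPD, with $\V_T=\Omega(GDT)$.
\item The wedge of Example~\ref{ex:wedge} has $D=\sqrt3$ and $K\le\kappa\le9K$. Its demand satisfies $1$-wise UPPD with parameters $(\mu,1)$, and $\V_T=\Omega(GD\min\{T,\sqrt{\kappa T/\mu}\})$.
\end{enumerate}
\end{theorem}

By part (c), the factor $\sqrt\kappa$ in Theorem~\ref{thm:rank}(b) is optimal. The same example shows that the upper constant in Theorem~\ref{thm:main} must depend on the set.

\subsection{Arbitrary demand sequences}

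For a sequence $d_{1:T}$ and an interval $I\subseteq[T]$, let $\xi(I)=\inf_{e\in\Sph}\sum_{t\in I}\xi_e(d_t)$. Define
\begin{equation}\label{eq:psi}
\Psi(d_{1:T})=\min_{I_1,\dots,I_p}\Bigl\{\Bigl(\sum_{j\le p}|I_j|^2\Bigr)^{1/2}+\max_{j<p}\frac{r|I_j|}{\xi(I_j)}\Bigr\}.
\end{equation}
The minimum is over all partitions of $[T]$ into consecutive intervals, with $\max\emptyset=0$ and $1/0=\infty$. Thus $\sqrt T\le\Psi\le T$.

\begin{theorem}\label{thm:seq}
Let $T\ge2$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item A deterministic algorithm that knows only $\Y$, $G$ and $T$ satisfies, on every path,
\[
R_T=O\bigl(n\kappa\theta^{-2}\,GD\,\Psi(d_{1:T})\sqrt{\log T}\bigr).
\]
\item For every $\Y$, every $d_{1:T}$ and every algorithm, even one that knows $d_{1:T}$, some loss sequence gives $\E R_T\ge Gr\,\Psi(d_{1:T})/3200$.
\item There is a polygon $\Y\subset\R_+^2$ such that, for large $T$, any algorithm with $\E R_T\le\Gamma\,\Psi(d_{1:T})$ for all demand and loss sequences has $\Gamma=\Omega(G\sqrt{\log T})$.
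\end{enumerate}
\end{theorem}

If $\Y$ has nonempty interior, then $\xi(I)=\min_i\sum_{t\in I}d_{t,i}$, as in Example~\ref{ex:dir}. If each product receives total demand $\rho$ in every $B$ consecutive rounds, it follows that $\Psi\le\sqrt{BT}+rB/\rho$. Part (a) therefore extends the static sell-out rate of \citet{ichikawa} to all convex bodies, with a constant depending on the body.

\section{Conclusion}

Directional demand determines the minimax regret of OIO on every convex capacity set, up to a factor depending on the set. Simultaneous demand is needed for learning only when the affine hull forces products to fall together. Otherwise it can be replaced by a small distance from the boundary, which the tether maintains.

Two questions remain open. One is the exact dependence on each individual set, where our bounds differ by a factor of order $\chi\kappa^2$. The other is whether, for i.i.d.\ demand, the rate of Theorem~\ref{thm:main} can be attained at every horizon without knowing the number $m_T$.

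\appendix

\section{Omitted proofs from Section~\ref{sec:queue}}

\subsection{Proof of Proposition~\ref{prop:queue}}

Move along the segment from $w_t$ to $z_t$, which lies in $\Y_\eps$, and let $\bar w_t$ be the last point within distance $m$ of $y_t$. The triangle inequality gives
\[
\norm{y_t-\bar w_t}+\norm{\bar w_t-z_t}\le\norm{y_t-w_t}+\norm{w_t-z_t}=Q_t.
\]
Equality holds because $(y_t,\bar w_t)$ is feasible in \eqref{eq:tether}. Either $\bar w_t=z_t$ or $\norm{y_t-\bar w_t}=m$, and in both cases $\norm{y_t-\bar w_t}=\min\{Q_t,m\}$.

Let $y'$ attain the minimum that defines $\sigma(y_t,\bar w_t;d_t)$. Then $y'\in J_{t+1}$ by \eqref{eq:feas}, and $\norm{y'-\bar w_t}\le m$. So $(y',\bar w_t)$ is feasible in round $t+1$, and its objective value is at most $Q_t-\sigma(y_t,\bar w_t;d_t)+\norm{z_{t+1}-z_t}$. \qed

\subsection{Proof of Theorem~\ref{thm:reduction}}

Write $a_t=\norm{z_{t+1}-z_t}$ and $S_t=\sigma(y_t,\bar w_t;d_t)$. Then
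\[
0\le S_t\le\min\{Q_t,m\},\qquad \E[S_t\mid\F_{t-1}]\ge\lambda\min\{Q_t,m\}.
\]
Let $V(q)=q+q^2/(2m)$ and $X_t=S_t(1+Q_t/(2m))$. For $t\ge\tau$ we have $(a_t-S_t)^2\le a_tm+S_tQ_t$. Since $V$ is increasing on $\R_+$, Proposition~\ref{prop:queue} gives
\[
V(Q_{t+1})-V(Q_t)\le\Bigl(1+\frac{Q_t}m\Bigr)(a_t-S_t)+\frac{(a_t-S_t)^2}{2m}\le\frac32a_t+\frac\lambda8Q_t-X_t.
\]
Sum over $\tau\le t\le T$ and use $V(Q_\tau)\le V(2D)\le4D^2/m$ to get
\begin{equation}\label{eq:drift}
\sum_{t=\tau}^TX_t\le\frac{4D^2}m+\frac32\sum_{t=\tau}^Ta_t+\frac\lambda8\sum_{t=\tau}^TQ_t.
\end{equation}

Next, $0\le X_t\le\frac32Q_t\le3D$. Considering $Q_t\le m$ and $Q_t>m$ separately shows that $\E[X_t\mid\F_{t-1}]\ge\lambda Q_t/2$. Since $\exp(-x)\le1-x/2$ on $[0,1]$,
\[
\E\bigl[\exp(-X_t/(3D))\mid\F_{t-1}\bigr]\le\exp\bigl(-\lambda Q_t/(12D)\bigr).
\]
Both $Q_t$ and $\one\{\tau\le t\}$ are $\F_{t-1}$-measurable. Hence $\exp\bigl(\sum_{s=\tau}^t(\lambda Q_s/4-X_s)/(3D)\bigr)$ is a supermartingale that starts at $1$. By Markov's inequality, with probability at least $1-\delta$,
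\[
\frac\lambda4\sum_{t=\tau}^TQ_t\le\sum_{t=\tau}^TX_t+3D\log\frac1\delta.
\]
Substituting \eqref{eq:drift} and rearranging proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:angle}}

The intersection of $L$ with a closed orthant is a pointed polyhedral cone. Let $\mathcal C\subset\Sph$ be the finite set of unit generators of the extreme rays of all these cones. By Carath\'eodory's theorem, each $v\in L$ is a sum of at most $n$ terms $s_j\omega_j$, with $s_j\ge0$ and with all $\omega_j\in\mathcal C$ in one orthant containing $v$. No cancellation occurs in any coordinate. So $v\succeq-d$ implies $s_j\omega_j\succeq-d$ for each $j$.

Call $\mathcal A\subseteq\mathcal C$ \emph{blocked} if some $e'\in\Sph$ has $\ip{e'}\omega\le0$ for all $\omega\in\mathcal A$. Choose one such $e'$ for each blocked set, and let $\mathcal E$ consist of these vectors. The set $\mathcal C$ is not blocked, because each $e'\in\Sph$ is a nonnegative combination of its elements. Define
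\[
\theta=\min_{\mathcal A\text{ not blocked}}\ \min_{e\in\Sph}\ \max_{\omega\in\mathcal A}\ip e\omega.
\]
There are finitely many $\mathcal A$ and $\Sph$ is compact, so $\theta\in(0,1]$.

Given $e$, the set $\{\omega\in\mathcal C:\ip e\omega<\theta\}$ is blocked, by the definition of $\theta$. Let $e'\in\mathcal E$ be its chosen vector. Then every $\omega\in\mathcal C$ with $\ip{e'}\omega>0$ has $\ip e\omega\ge\theta$.

For $s=0$ take $v=0$. Otherwise, since a finite linear program attains its value, some $v'\in L$ has $v'\succeq-d$ and $\ip{e'}{v'}\ge ns$. One term of its decomposition has $s_j\ip{e'}{\omega_j}\ge s$. Thus $s_j\ge s$ and $\ip e{\omega_j}\ge\theta$, and $v=s\omega_j$ has the required properties. \qed

\subsection{Proof of Proposition~\ref{prop:rates}}

Let $y\in\Y$ and $w\in\Y_\eps$ with $w-y=qe$, where $e\in\Sph$ and $0<q\le m$.

\paragraph{Part (a).}
If $\norm v\le s\le\theta q$ and $\ip ev\ge\theta s$, then $\norm{qe-v}^2\le q^2-2\theta qs+s^2\le q^2-\theta qs$. Therefore
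\begin{equation}\label{eq:progress}
\norm{w-(y+v)}\le q-\theta s/2.
\end{equation}
Apply Lemma~\ref{lem:angle} with $s=\theta q\min\{m,\xi_{e'}(d)\}/(nm)$. The point $y+v$ lies in $\Y$ by \eqref{eq:progress} and \eqref{eq:room}, so $\sigma(y,w;d)\ge\theta s/2$. The vector $e'$ does not depend on $d$. Taking expectations gives $\E\sigma\ge q\theta^2\phi(m)/(2nm)$.

\paragraph{Parts (b) and (c).}
In (c) let $P=\Y$, and in (b) let $P$ be the affine hull of $\Y$. In both cases $P=\{u\in\mathcal B:Au\in\mathcal K\}$, where $A$ has $k$ rows. Put $v=w-y$, write $\odot$ for the coordinatewise product, and consider the cone
\[
\{(\alpha,\gamma)\in\R_+^n\times\R_+:\ A(\alpha\odot v)=\gamma Av\}.
\]
It contains $(\one,1)$. It is cut from an orthant by $k$ homogeneous equations, so its extreme rays have at most $k+1$ nonzero entries. Write $(\one,1)=\sum_j(\alpha^j,\gamma^j)$ as a sum of points on these rays, and let $S_j$ be the support of $\alpha^j$. Set
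\[
\beta_j=\min\Bigl\{1,\min_{i\in S_j}\frac{d_i}m\Bigr\},\qquad(\alpha,\gamma)=\sum_j\beta_j(\alpha^j,\gamma^j),\qquad y'=y+\alpha\odot v,
\]
with $\beta_j=1$ when $S_j$ is empty.

We have $0\le\alpha_i\le\min\{1,d_i/m\}$ and $0\le\gamma\le1$. Hence $y'\in\mathcal B$ and $Ay'=(1-\gamma)Ay+\gamma Aw\in\mathcal K$, so $y'\in P$. Since $\norm{w-y'}\le q$, in case (b) the implication \eqref{eq:room} gives $y'\in\Y$ as well. Also $y'\succeq y-d$, because $|v_i|\le m$.

Finally, $\E\alpha_i\ge p:=\phi_{k+1}(m)/m$ for each $i$, so
\[
\E\norm{w-y'}^2=\sum_i\E(1-\alpha_i)^2\,v_i^2\le\sum_i\E(1-\alpha_i)\,v_i^2\le(1-p)q^2.
\]
By Jensen's inequality, $\E\norm{w-y'}\le(1-p/2)q$. \qed

\section{Omitted proofs from Section~\ref{sec:results}}

We use two standard inequalities. Projected OGD with positive nonincreasing stepsizes, on a closed convex set of diameter at most $D$, satisfies
\begin{equation}\label{eq:zink}
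\sum_{t=1}^T\ip{g_t}{z_t-u}\le\frac{D^2}{2\eta_T}+\frac12\sum_{t=1}^T\eta_t\norm{g_t}^2
\end{equation}
for every $u$ in the set \citep{zinkevich}. For a random vector $M$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E\norm M\ge(\E\norm M^2)^{3/2}\big/(\E\norm M^4)^{1/2}.
\end{equation}

\subsection{Upper bounds for tethered OGD}

\begin{proof}[Proof of Theorem~\ref{thm:ogd}]
For $u\in\Y$ put $u_\eps=(1-\eps)u+\eps c$. By convexity,
\[
\ell_t(y_t)-\ell_t(u)\le\ip{g_t}{y_t-u}\le\ip{g_t}{z_t-u_\eps}+GQ_t+\eps GD.
\]
Since $\eta_t\le D/(G\sqrt t)$, the right side of \eqref{eq:zink} is at most $GW_T/2+GD\sqrt T$. Thus, on every path,
\[
R_T\le\tfrac32GW_T+\eps GDT.
\]

Let $b=4D\sqrt{T/\lambda}+8D^2/(\lambda m)$. Let $\tau$ be the first round with $W_\tau\ge b$, or $T+1$ if there is none. As $W_t$ is $\F_{t-1}$-measurable, so is $\{\tau\le t\}$. We have $\sum_{t<\tau}Q_t\le b$. From round $\tau$ on, the target moves by at most $D^2/b\le\lambda m/8$ per round, and by at most $TD^2/b\le D\sqrt{\lambda T}/4$ in total. Theorem~\ref{thm:reduction} gives, with probability at least $1-\delta$,
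\begin{align*}
W_T&\le D\sqrt T+b+3D\sqrt{\frac T\lambda}+\frac{32D^2}{\lambda m}+\frac{24D\log(1/\delta)}\lambda\\
&\le8D\sqrt{\frac T\lambda}+\frac{40D^2}{\lambda m}+\frac{24D\log(1/\delta)}\lambda.
\end{align*}
This proves the tail bound. The algorithm does not depend on $\delta$, so integrating the tail gives the bound on $\E R_T$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $m_T=r$, use $R_T\le GDT=\kappa GTm_T$. Otherwise $m=m_T$ satisfies $Tm\phi(m)=r^2$, by continuity. Apply Proposition~\ref{prop:rates}(a), or part (b) with $k=0$ and Example~\ref{ex:dir} when $\Y$ has interior. This gives the service rate
\[
\lambda=\frac{\phi(m)}{\chi m}=\frac1{\chi\eps^2T}.
\]
By Theorem~\ref{thm:ogd} and $\kappa\ge2$,
\[
\E R_T\le GD\eps T\,(1+12\sqrt\chi+60\chi\kappa+36\chi\eps)\le85\chi\kappa\,GD\eps T=85\chi\kappa^2GTm_T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
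For $m\le\rho$, each conditional demand law has $\phi_{k+1}(m)\ge\mu m$. In (a) the levels do not depend on $m$, so we may take $m=\min\{\rho,D\}$. Proposition~\ref{prop:rates}(c) then gives $\lambda=\mu/2$. In (b), Proposition~\ref{prop:rates}(b) gives $\lambda=\mu/2$, and $D/(\mu m)\le D/(\mu\rho)+\sqrt{\kappa T/\mu}$. In both cases, substitute into Theorem~\ref{thm:ogd}.
\end{proof}

\subsection{Matching lower bounds}

Let demands be i.i.d. Fix $h\in(0,T/2]$ and put $H=\lceil h\rceil$. Let $N\in[H]$ be a stopping time of the demand stream whose mean $\bar N$ is at least $H/2$, and put $\pi=1/(1+\bar N)$.

The adversary divides time into episodes. It starts a new one whenever none is running and at least $H$ rounds remain. After the learner acts in the first round of an episode, the adversary tosses an independent coin.
\begin{itemize}[itemsep=0pt]
\item With probability $1-\pi$, the episode consists of that one round, and $\gamma_t=1$.
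\item With probability $\pi$, the episode is a \emph{burst}. Its length is $N$, evaluated on the demands from its first round onward, and $\gamma_t=-1$ throughout.
\end{itemize}
Leftover rounds have $\gamma_t=0$. This strategy is nonanticipating. Write $t^\circ$ for the first round of the episode containing $t$, and let $M=\sum_t\gamma_t$.

\begin{lemma}\label{lem:burst}
We have $\E|M|\ge\sqrt{hT}/204$. For all bounded $\F_{t-1}$-measurable $s_t$,
\[
\E\sum_t\gamma_ts_t=-\E\sum_{t:\gamma_t=-1}(s_t-s_{t^\circ}).
\]
\end{lemma}

\begin{proof}
Let $Z_j$ be the sum of $\gamma_t$ over episode $j$, or $0$ if that episode never starts. Condition on the history at the start of an episode. Then $Z_j$ equals $1$ with probability $1-\pi=\pi\bar N$, and is otherwise distributed as $-N$. So its conditional mean is $0$, its conditional absolute mean is $2\pi\bar N$, and its conditional second moment is at least $\pi\bar N^2$. The zero mean gives $\E\sum_{t:\gamma_t\ne0}\gamma_ts_{t^\circ}=0$, which is the stated identity.

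The episodes cover $\sum_j|Z_j|\ge T-H+1\ge T/2$ rounds. Hence
\[
\E M^2=\E\sum_jZ_j^2\ge\frac{\bar N}2\,\E\sum_j|Z_j|\ge\frac{HT}8.
\]
Martingale differences satisfy $\E(\sum_jZ_j)^4\le81\,\E(\sum_jZ_j^2)^2$ \citep{burkholder}. Since $\sum_jZ_j^2\le HT$, inequality \eqref{eq:holder} gives $\E|M|\ge\sqrt{HT}/(9\cdot8^{3/2})\ge\sqrt{hT}/204$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\alpha=1/600$, $m=\alpha^2m_T$ and $h=\alpha^2Tm_T^2/(2r^2)\le T/2$. Since $\phi(m)\le\phi(m_T)\le r^2/(Tm_T)$, some $e\in\Sph$ has
\[
\E\min\{m,\xi_e(d)\}\le\frac{2r^2}{Tm_T}=\frac mh.
\]
Let $N$ be the first $j$ with $\xi_e(d_1)+\dots+\xi_e(d_j)>m$, capped at $H$. For $j<H$, Markov's inequality applied to $\sum_{i\le j}\min\{m,\xi_e(d_i)\}$ gives $\PP(N\le j)\le j/h$. Thus $\bar N\ge H-H(H-1)/(2h)\ge H/2$.

Use the losses $\ell_t(y)=G\gamma_t\ip e{y-c}$, and put $s_t=\ip e{y_t-c}$. By \eqref{eq:speed} and the choice of $N$, we have $s_t-s_{t^\circ}\le m$ during every burst. Lemma~\ref{lem:burst} shows that the learner's expected loss is at least $-GmT$. One of the comparators $c\pm re$ has loss $-Gr|M|$. Therefore
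\[
\E R_T\ge\frac{Gr\sqrt{hT}}{204}-GmT\ge GTm_T\Bigl(\frac\alpha{300}-\alpha^2\Bigr)=\alpha^2GTm_T\ge10^{-6}GTm_T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
We always have $\phi(m)\le\mu_\star m$. So $\mu_\star=0$ gives $m_T=r$. Lemma~\ref{lem:angle} implies $\xi_e\ge\theta\xi_{e'}/n$. Since $\mathcal E$ is finite, as $m\downarrow0$,
\[
\frac{\phi(m)}m\ge\min_{e'\in\mathcal E}\E\min\Bigl\{1,\frac{\theta\xi_{e'}(d)}{nm}\Bigr\}\ \longrightarrow\ \min_{e'\in\mathcal E}\PP(\xi_{e'}(d)>0)\ge\mu_\star.
\]
Thus $\phi(m)/m\to\mu_\star$. If $\mu_\star>0$, then $\phi$ is positive on $(0,\infty)$, so $m_T\to0$ and $Tm_T\phi(m_T)=r^2$ for large $T$. Hence $T\mu_\star m_T^2\to r^2$. Theorem~\ref{thm:main} now gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Take $\Y=[0,D]$, with demand $\rho$ with probability $\mu$ and $0$ otherwise. Then $r=D/2$ and $\phi(m)=\mu\min\{m,\rho\}$, so
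\[
Tm_T=r\min\Bigl\{T,\max\Bigl\{\sqrt{T/\mu},\ \frac r{\rho\mu}\Bigr\}\Bigr\}.
\]
The adversary constructed for Theorem~\ref{thm:main} gives the first claim.

For the second we use the segment of \citet{px}, namely $\{y\in\R_+^2:y_1+y_2=D/\sqrt2\}$. Demand is $(\rho,\rho)$ with probability $\mu$ and $0$ otherwise, and a round without demand freezes the level. Let $H=\min\{T,\lceil\log(1/\delta)/(4\mu)\rceil\}$, and draw $e$ uniformly from the two points of $\Sph$. Use the loss $G\ip ey$ for $H$ rounds and zero afterward. With probability at least
\[
\tfrac12(1-\mu)^{H-1}\ge\tfrac12\exp(-2\mu(H-1))\ge\tfrac12\sqrt\delta>\delta,
\]
the level stays at distance at least $D/2$ from the best endpoint for all $H$ rounds. Then $R_T\ge GDH/2$.

(b) Take $\Y=\{s\one:s\in[0,1]\}\subset\R^{k+1}$, and give unit demand to a uniformly random set of $k$ products. This satisfies $k$-wise UPPD with $\mu=1/(k+1)$ and $\rho=1$. For $e=-\one/\sqrt{k+1}$ we have $\xi_e(d)=0$. So $\mu_\star=0$, and Corollary~\ref{cor:dich} applies with $r=D/2$.

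(c) The wedge contains $0$, $\one$ and the ball of radius $1/(5K)$ about $\one/2$. It lies in the slab $|y_1-y_2|\le1/K$. This gives the claims on $D$ and $\kappa$.

Put $s_t=\frac12-y_{t,1}$ and $b_t=1-y_{t,3}$. The variable $s_t$ can rise only when product $1$ has demand. In that case products $2$ and $3$ cannot fall, so
\[
y_{t+1,1}\ge y_{t+1,2}-b_{t+1}/K\ge y_{t,2}-b_t/K\ge y_{t,1}-2b_t/K.
\]
Hence $s_{t+1}-s_t\le2b_td_{t,1}/K$ in every round. Use bursts of fixed length $N=H$, with $h=\frac12\min\{T,K/\mu\}$, and the losses
\[
\ell_t(y)=\frac G{\sqrt2}\Bigl(\gamma_t\bigl(\tfrac12-y_1\bigr)+1-y_3\Bigr).
\]
Each increment of $s_t$ affects at most $H-1\le K/(2\mu)$ later rounds of its burst. By Lemma~\ref{lem:burst},
\[
\E\sum_t\gamma_ts_t\ge-\frac K{2\mu}\,\E\sum_t\frac{2b_td_{t,1}}K=-\E\sum_tb_t.
\]
So the learner's expected loss is nonnegative. One of the comparators $(0,0,1)$ and $(1,1,1)$ has loss $-G|M|/(2\sqrt2)$. Therefore $\E R_T\ge G\min\{T,\sqrt{KT/\mu}\}/816$.
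\end{proof}

\subsection{Arbitrary demand sequences}

\begin{proof}[Proof of Theorem~\ref{thm:seq}(a)]
The algorithm travels between successive targets along a route that enters the relative interior to a depth matched to the step. Say that $w$ \emph{has room $h$} if $w+v\in\Y$ for all $v\in L$ with $\norm v\le h$.

\paragraph{Hops.}
Suppose $w$ has room $h$ and the current level is $y=w-qe$, with $e\in\Sph$ and $0\le q\le h$. A \emph{hop} to $(w,h)$ starts with budget $\theta q$. After each of its rounds $t$, it finds the largest $s$, at most the remaining budget, for which some $v\in L$ has
\[
\norm v\le s,\qquad\ip ev\ge\theta s,\qquad y_t+v\in J_{t+1}.
\]
It spends $s$ and sets $y_{t+1}=y_t+v$. The hop lasts at least one round and ends when the budget is exhausted.

Apply \eqref{eq:progress} to the accumulated displacement. Any move that respects the budget and the first two conditions stays within distance $h$ of $w$, and so stays in $\Y$. A completed hop ends within distance $(1-\theta^2/2)h$ of $w$. By Lemma~\ref{lem:angle} and \eqref{eq:feas}, every round of the hop except the last spends at least $\xi_{e'}(d_t)/n$. If $U$ is the set of these rounds, then
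\begin{equation}\label{eq:hop}
\sum_{t\in U}\xi_{e'}(d_t)\le nh.
\end{equation}
For a hop cut off by the horizon, we count $T$ as its last round.

\paragraph{Routes.}
Let $\eps\in[1/T,1]$, and let $z,z'\in\Y_{1/T}$ satisfy $\norm{z-z'}\le\eps D$. The point $p=(1-\eps)z+\eps c$ has room $\eps r$ and is within $2\eps D$ of both $z$ and $z'$. By convexity, for $x\in\{z,z'\}$ and $s\in[0,1]$, the point $x+s(p-x)$ has room $h(s)=\max\{r/T,s\eps r\}$. Put $\beta=\theta^2/(2+4\kappa)$ and define
\[
s_0=0,\qquad h_i=h(s_i),\qquad s_{i+1}=\min\{1,\ s_i+\beta h_i/(\eps r)\},
\]
stopping at $s_N=1$. Before the last step, $s_i+1/T$ grows by a factor of at least $1+\beta/2$, so $N=O(\beta^{-1}\log T)$. Summing the increments gives $\sum_{i=0}^Nh_i\le\eps r/\beta+2\eps r\le3\eps r/\beta$.

The \emph{route} from $z$ to $z'$ starts within $r/T$ of $z$. It hops to $(z+s_i(p-z),h_i)$ for $i=0,\dots,N$, and then to $(z'+s_i(p-z'),h_i)$ for $i=N,\dots,0$. The waypoints with indices $i$ and $i+1$ on either leg are at most $2\kappa\beta h_i$ apart, and $h_i\le h_{i+1}\le(1+\beta)h_i$. Each hop therefore starts within its required distance, because
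\[
(1-\theta^2/2)(1+\beta)h_i+2\kappa\beta h_i\le h_i.
\]
The route has $2N+2$ hops whose radii sum to at most $6\eps r/\beta$. It stays within $3\eps D$ of $z'$, and it ends within $r/T$ of $z'$.

\paragraph{The learner.}
Start with $y_1=z_0=z_1=c$ and $\eps_0=1$. Cycle $j\ge1$ follows the route from $z_{j-1}$ to $z_j$ with parameter $\eps_{j-1}$. Let $T_j$ be its length and $\bar g_j$ the sum of its subgradients. At its end set
\[
\Lambda_j=\Bigl(\sum_{i\le j}T_i^2\Bigr)^{1/2},\qquad\eps_j=\frac{T_j}{\Lambda_j},\qquad z_{j+1}=\Proj_{\Y_{1/T}}\Bigl(z_j-\frac{D\,\bar g_j}{G\Lambda_j}\Bigr).
\]
Then $\eps_j\in[1/T,1]$ and $\norm{z_{j+1}-z_j}\le\eps_jD$, as the next route requires. Let $\Lambda_0=0$, and let $\Lambda$ be the final value of $\Lambda_j$, including a truncated last cycle.

Since $T_j^2/\Lambda_j\le2(\Lambda_j-\Lambda_{j-1})$, we have $\sum_jT_j^2/\Lambda_j\le2\Lambda$. Shrinking the comparator costs $GD$, so \eqref{eq:zink} applied to the cycles gives
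\[
R_T\le GD+\tfrac32GD\Lambda+3GD\sum_j\eps_{j-1}T_j.
\]
If $\Lambda_j>2\Lambda_{j-1}$, then $\eps_{j-1}T_j\le\Lambda_j\le2(\Lambda_j-\Lambda_{j-1})$. Otherwise $j\ge2$ and
\[
\eps_{j-1}T_j\le\frac{T_{j-1}^2+T_j^2}{2\Lambda_{j-1}}\le\frac{T_{j-1}^2}{2\Lambda_{j-1}}+\frac{T_j^2}{\Lambda_j}.
\]
Hence $\sum_j\eps_{j-1}T_j\le5\Lambda$, and $R_T\le18GD\Lambda$.

\paragraph{Cycle lengths.}
Fix a partition attaining \eqref{eq:psi} for the realized demands. Call its intervals blocks, and let $b$ be the second term of its objective. Consider one hop with radius $h$. Its set $U$ does not contain $T$, so it does not contain the last block. By \eqref{eq:hop}, the blocks contained in $U$ have total length at most $nbh/r$. Every other round of the hop lies in the block of its first round or the block of its last round. Summing over the hops of cycle $j$,
\[
T_j\le\frac{6nb}\beta\,\eps_{j-1}+T_j',
\]
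where $T_j'$ counts the rounds of the cycle that lie in a certain set of at most $4N+4$ blocks. By Cauchy--Schwarz,
\[
\sum_j(T_j')^2\le(4N+4)\sum_j\sum_I|I\cap\text{cycle }j|^2\le(4N+4)\sum_I|I|^2.
\]
For $j\ge2$ we have $\eps_j^2\le\log(\Lambda_j^2/\Lambda_{j-1}^2)$, so $\sum_{j\ge0}\eps_j^2\le2+2\log T$. The triangle inequality gives
\[
\Lambda\le\frac{6nb}\beta\sqrt{2+2\log T}+\Bigl((4N+4)\sum_I|I|^2\Bigr)^{1/2}=O\bigl(n\beta^{-1}\Psi\sqrt{\log T}\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}(b)]
Let $\alpha=1/224$ and $a=2r/\Psi$. If $\alpha\Psi<1$, one loss $\pm G\ip e{y-c}$ with a random sign gives expected regret $Gr$, which suffices. So assume $\alpha\Psi\ge1$. Write $I^-$ for an interval $I$ without its last round.

Partition $[T]$ greedily, closing an interval $I$ as soon as $\xi(I)\ge a|I|$ or the horizon ends. For this partition the second term in \eqref{eq:psi} is at most $\Psi/2$, so $\sum_I|I|^2\ge\Psi^2/4$. Each interval has a direction $e_I\in\Sph$ with $\sum_{t\in I^-}\xi_{e_I}(d_t)\le a|I|$.

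We extract a family $\mathcal I$ of disjoint intervals, with directions $e_I$, such that
\[
\alpha^2\Psi^2\le\sum_{I\in\mathcal I}|I|^2\le4\alpha^2\Psi^2,\qquad\sum_{t\in I^-}\xi_{e_I}(d_t)\le2a|I|\quad\text{for }I\in\mathcal I.
\]
Suppose some greedy interval $I$ has length at least $N=\lceil\alpha\Psi\rceil$. It contains at least $|I|/(2N)$ disjoint subintervals of length $N$, and by averaging one of them forms such a family by itself. Otherwise all greedy intervals are shorter than $\alpha\Psi$, and we collect them until the sum of squares first reaches $\alpha^2\Psi^2$.

For $I\in\mathcal I$, put $H=\lceil|I|/2\rceil$ and draw an independent fair bit $\zeta_I$. In the $i$th round of $I$ use the loss
\[
G\Bigl(\tfrac12\one\{i\le H\}-\zeta_I\one\{H\le i\le2H-1\}\Bigr)\ip{e_I}{y-c}.
\]
All other losses vanish. Let $s_i$ be the value of $\ip{e_I}{y_t-c}$ in that round. Then $s_H$ is independent of $\zeta_I$. By \eqref{eq:speed}, $s_i\ge s_H-2a|I|$ for $i\le H$, and $s_i\le s_H+2a|I|$ for $i\ge H$. The learner's expected loss on $I$ is therefore at least $-2aG|I|^2$. Its expected total loss is at least $-16\alpha^2Gr\Psi$.

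The total gradient $M$ is a sum of the vectors $\frac G2\lceil|I|/2\rceil e_I$ with independent random signs. Expanding gives $\E\norm M^4\le3(\E\norm M^2)^2$, so \eqref{eq:holder} yields $\E\norm M\ge G\alpha\Psi/(4\sqrt3)\ge G\alpha\Psi/7$. Some comparator in the inscribed ball has loss $-r\norm M$. Thus
\[
\E R_T\ge Gr\Psi\,(\alpha/7-16\alpha^2)=Gr\Psi/3136,
\]
and some fixed choice of the bits attains this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}(c)]
By scaling, take $G=\sqrt2$. Write $p=\one-y$ and let
\[
\Y=\{y\in[0,1]^2:\ p_1\le2p_2,\ p_2\le2p_1\}.
\]
A round without demand cannot increase $\norm p_\infty$. A round with demand for only one product can at most double it. We may assume $\Gamma\le\log T$.

First take $d_t=(1,1)$ and the loss $p_1+p_2$ in every round. The partition into singletons gives $\Psi\le2\sqrt T$, and the comparator $p=0$ has zero loss. Writing $p^{(t)}=\one-y_t$, we get $\sum_t\E\norm{p^{(t)}}_1\le2\sqrt T\log T$. So some deterministic $t_0\le\lceil T^{3/4}\rceil$ has
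\[
\E\norm{p^{(t_0)}}_1\le2T^{-1/4}\log T.
\]

Now consider a second instance that agrees with the first before round $t_0$, and has loss $-(p_1+p_2)$ from then on. Divide the rounds $t_0,\dots,T$ into $B=\lfloor\frac1{16}\log_2T\rfloor$ intervals with lengths between $2$ and $2T/B$. In each interval place one demand $(1,0)$, one demand $(0,1)$, and no other demand. These intervals, preceded by singletons, show that $\Psi=O(T/\sqrt B)$.

The law of $p^{(t_0)}$ is the same in both instances. Afterward $\norm p_\infty$ grows by a factor of at most $4^B\le T^{1/8}$. So the learner's expected loss is at least $-4T^{7/8}\log T$. The comparator $p=(1,1)$ has loss $-2T+O(T^{3/4})$. For large $T$ the expected regret is therefore at least $T$, which forces $\Gamma=\Omega(\sqrt B)=\Omega(\sqrt{\log T})$.
\end{proof}

\end{document}
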